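\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Approximate Bayesian Incentive Compatibility via Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bei and Huang showed that any allocation algorithm can be turned into an
$\epsilon$-Bayesian incentive compatible ($\epsilon$-BIC), individually
rational mechanism with almost the same expected welfare. The reduction takes
polynomial time when types are independent, supports have polynomial size, and
values lie in $[0,1]$. We give a proof that uses no matching, no linear program
and no duality. The reduction changes one entry of a lookup table at a time, as
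long as welfare improves, and then charges expected externalities. The welfare
loss is a factor $1-\epsilon$, without the side conditions of the original
multiplicative bound. We also recover, with the same constants, the form of the
theorem in which exact or approximate interim values are given as input. That
form still uses a linear programming solver.
\end{abstract}

\section{Introduction}

This paper revisits the black-box reduction from Bayesian mechanism design to
algorithm design, for agents with multi-parameter valuations.

Imagine a computing center that assigns machines to clients with a trusted
heuristic. The heuristic does well on honest requests, but a client can
sometimes do better by distorting its request. The center would like to keep
the heuristic and remove the incentive to lie. The known reductions do this by
solving an assignment problem on each client's type space. We ask:
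\begin{quote}
{\em Does a welfare-preserving reduction need to solve an assignment problem?}
\end{quote}

\paragraph{Bayesian setting.}
There are $n$ agents with independent types. Each has $\ell$ possible types,
the prior is public, and values lie in $[0,v_{max}]$. In this setting Bei and
Huang~\cite{BH} convert any algorithm $\A$ with expected welfare $SW^\A$ into an
individually rational (IR), $\epsilon$-BIC mechanism with welfare at least
$SW^\A-\epsilon$. The running time is polynomial in the input size and
$v_{max}/\epsilon$. They make the loss multiplicative if $v_{max}/SW^\A$, or a
certain ratio of standard deviation to mean, is polynomially bounded.

\paragraph{Our results and technique.}
We prove this result by local search. Given $v_{max}$, our reduction runs in
time polynomial in the input size and $1/\epsilon$. The mechanism is IR and
$\epsilon v_{max}$-BIC, never pays the agents, and has welfare at least
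$(1-\epsilon)SW^\A$ (Theorem~\ref{thm:main}). Neither side condition is needed.

For each agent we keep a table that says which \emph{surrogate} type to give to
$\A$ in place of each report. We start with the identity tables and change one
entry at a time while expected welfare increases. At a local optimum, the
surrogate of each type maximizes that type's value plus the expected welfare of
the other agents. By independence, the second term depends only on the
surrogate. It can therefore be turned into a price, and then each type already
has the surrogate it likes best.

The simplest earlier proofs we know are those of~\cite{BH} and of Hartline,
Kleinberg and Malekian~\cite{HKM}. They compute an optimal assignment, obtain
supporting prices from duality or from a VCG auction, check that the surrogates
follow the prior, and bound the welfare lost through sampling. Our proof has no
assignment, reads the prices off the stopping rule, lets the surrogates have any
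distribution, and only takes steps that increase welfare. The one step it adds
is a short bound on the length of the search (Lemma~\ref{lem:steps}). Its only
outside tool is Hoeffding's inequality. In exchange, the reduction makes more
calls to $\A$ than that of~\cite{BH}, and it protects only the total welfare,
not each agent's share.

Theorem~1 of~\cite{BH} is phrased conditionally. It takes estimates of the
interim values of $\A$ as given, and yields exact BIC when they are exact.
Local search needs fresh estimates as it moves, so it does not give this form in
polynomial time. We prove all three parts of it, with the original constants,
as Theorem~\ref{thm:given}. There the simplification is smaller: the proof
replaces LP duality and the characterization of BIC by a local optimality
argument, but the mechanism is that of~\cite{BH} and an LP solver computes it.
Theorem~\ref{thm:main} does not depend on Theorem~\ref{thm:given}.

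\paragraph{Related work.}
Hartline and Lucier~\cite{HL} gave the reduction for single-parameter agents.
They introduced the principle of replacing reports in a way that preserves the
prior, so that agents can be treated separately. The multi-parameter
reductions~\cite{BH,HKM} follow this principle. So does that of Dughmi,
Hartline, Kleinberg and Niazadeh~\cite{DHKN}. The papers~\cite{HKM,DHKN} also
treat continuous types and obtain exact BIC from samples, which we do not
attempt. Conitzer, Feng, Parkes and Sodomka~\cite{CFPS} repair incentives by
iterated rotations, which leave the distribution of allocations unchanged.
Gergatsouli, Lucier and Tzamos~\cite{GLT} show that exponentially many queries
can be necessary when the support is exponentially large.

Our ingredients are classical. Aligning an agent's utility with welfare goes
back to Groves~\cite{Groves}. Expected externality payments are due to
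d'Aspremont and G\'erard-Varet~\cite{AGV} and Arrow~\cite{Arrow}. Convergence of
improving moves is the basic fact about potential games~\cite{MS}. The closest
idea is the second chance mechanism of Nisan and Ronen~\cite{NR}, which combines
VCG payments with a suboptimal algorithm and lets the agents propose changes to
its input that improve welfare. Here the principal uses the prior to search for
such changes in advance. We have not found this reduction in the literature.
The proportional payment rule of Section~\ref{sec:prices} is taken
from~\cite{BH}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations.}

We write $[\ell]=\{1,\dots,\ell\}$. Subscripts refer to agents and superscripts
to types. For a profile $\bm s=(s_1,\dots,s_n)$, the vector $\bm s_{-i}$ omits
entry $i$.

\subsection{Model and definitions.}

An allocation $\bm S=(S_1,\dots,S_n)$ gives a service to each agent. The set of
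feasible allocations is arbitrary. Agent $i$ has a private type $s\in[\ell]$
with probability $f_i(s)>0$, independently of the other agents. We call this
distribution $F_i$ and the product $\bm F$. Type $s$ has value
$v_i^s(S_i)\in[0,v_{max}]$ for service $S_i$, and its utility is value minus
payment. The functions $v_i^s$, the prior and $v_{max}$ are public.

\paragraph{Algorithms and mechanisms.}
An algorithm $\A$ maps a profile in $[\ell]^n$ to a feasible allocation,
possibly at random. Its expected social welfare is
\[
SW^\A=\E_{\bm s\sim\bm F,\ \bm S\sim\A(\bm s)}
\Big[\sum_i v_i^{s_i}(S_i)\Big].
\]
A mechanism maps reported types to a feasible allocation and payments. Its
welfare is defined in the same way, under truthful reports. Input numbers are
rational. Calling $\A$, evaluating a valuation and drawing a type each count as
one step.

\paragraph{Solution concepts.}
A mechanism is \emph{$\epsilon$-BIC} if no type of any agent can raise its
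expected utility by more than $\epsilon$ by misreporting. The expectation is
over the coins of the mechanism and the truthfully reported types of the other
agents. \emph{BIC} means $0$-BIC. A mechanism is \emph{IR} if a truthful agent
has non-negative utility in every realization.

\section{A sufficient condition for approximate BIC}\label{sec:prices}

A \emph{surrogate rule} $\B_i$ maps the report of agent $i$ to a type in
$[\ell]$. If the rules are randomized, they use independent coins. Given rules
$\B=(\B_1,\dots,\B_n)$, an agent $i$ and a surrogate $t$, consider the
experiment
\begin{equation}\label{eq:exp}
\bm s_{-i}\sim\bm F_{-i},\qquad \bm S\sim\A\big(t,\B_{-i}(\bm s_{-i})\big).
\end{equation}
The \emph{interim value} of $t$ for type $s$ is $w_i^{st}=\E[v_i^s(S_i)]$.

\begin{definition}
Let $a_i^{st}\ge0$ be scores, and let $p_i^t$ be prices with $\min_t p_i^t=0$
for each $i$. The triple $(\B,\bm a,\bm p)$ is \emph{envy-free} if, for all $i$
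and $s$, every possible output of $\B_i(s)$ maximizes $a_i^{st}-p_i^t$ over
$t$.
\end{definition}

An envy-free triple defines a mechanism $\M(\B,\bm a,\bm p)$. It replaces each
report by its surrogate and runs $\A$ to get $\bm S$. An agent $i$ with report
$s$ and surrogate $t$ pays $(p_i^t/a_i^{st})\,v_i^s(S_i)$, where $0/0=0$.

\begin{lemma}\label{lem:prices}
If $(\B,\bm a,\bm p)$ is envy-free, then $\M(\B,\bm a,\bm p)$ is IR and has
non-negative payments. If also $|a_i^{st}-w_i^{st}|\le\eta$ for all $i,s,t$,
then it is $4\eta$-BIC.
\end{lemma}

\begin{proof}
Fix an agent and drop its index. Let $u^r=\max_t(a^{rt}-p^t)$. Some price is
zero, so $u^r\ge0$. Hence, if report $s$ can receive surrogate $t$, the ratio
$\theta=p^t/a^{st}$ lies in $[0,1]$ and satisfies $\theta a^{st}=p^t$. This
proves the first claim.

If type $r$ reports $s$ and receives surrogate $t$, its expected utility is
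\[
w^{rt}-\theta w^{st}=(a^{rt}-p^t)+(w^{rt}-a^{rt})-\theta(w^{st}-a^{st}).
\]
The first term is at most $u^r$, with equality when $s=r$. The other two are
each at most $\eta$ in absolute value. So the truth earns at least $u^r-2\eta$,
and a lie earns at most $u^r+2\eta$.
\end{proof}

\section{Reduction for social welfare}\label{sec:main}

In this section the rules are deterministic maps $\B_i:[\ell]\to[\ell]$, and we
scale the values so that $v_{max}=1$.

\subsection{Main ideas.}

The first idea is to improve the welfare directly. Let $W(\B)$ be the expected
welfare, measured with the true types, of running $\A$ on the surrogates. For
the identity rules it equals $SW^\A$. Let
\[
h_i^t=\E\Big[\sum_{j\ne i}v_j^{s_j}(S_j)\Big]
\]
be the expected welfare of the other agents in experiment~\eqref{eq:exp}.
Conditioning on the type of agent $i$ and using independence gives
\begin{equation}\label{eq:welfare}
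W(\B)=\sum_s f_i(s)\big(w_i^{s,\B_i(s)}+h_i^{\B_i(s)}\big).
\end{equation}
A \emph{switch} changes one entry $\B_i(s)$ from $t$ to $t'$. Its \emph{gain} is
$(w_i^{st'}+h_i^{t'})-(w_i^{st}+h_i^t)$. Neither $w_i$ nor $h_i$ depends on
$\B_i$. So by~\eqref{eq:welfare}, a switch raises $W$ by $f_i(s)$ times its
gain.

This progress may be tiny if the type is rare. The second idea is to count
switches using a nearby prior in which no type is rare. That prior appears only
in the analysis.

\begin{lemma}\label{lem:steps}
Let $0<\delta<1$. A sequence of switches, each with gain greater than $\delta$,
has length less than $8n^3\ell/\delta^2$.
\end{lemma}

\begin{proof}
Perturb the prior by redrawing each agent's type uniformly from $[\ell]$,
independently with probability $\beta=\delta/(4n^2)$. Each sum $w_i^{st}+h_i^t$
is the expectation of a quantity in $[0,n]$, and some type is redrawn with
probability at most $n\beta$. So the sum changes by at most $n^2\beta=\delta/4$.
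Under the perturbed prior, then, each switch has gain greater than $\delta/2$,
and each type has probability at least $\beta/\ell$. By~\eqref{eq:welfare} for
this prior, each switch raises the perturbed welfare by more than
$\beta\delta/(2\ell)=\delta^2/(8n^2\ell)$. That welfare stays in $[0,n]$.
\end{proof}

\subsection{Black-box reduction.}

Given $\epsilon\in(0,1)$, put
\[
\delta=\epsilon/25,\qquad T=\lceil 8n^3\ell/\delta^2\rceil,\qquad
N=\lceil n^2\delta^{-2}\ln(4Tn\ell^2/\delta)\rceil .
\]
The mechanism is as follows. The bonus in step 1(b) keeps sampling noise from
causing a switch.

\begin{enumerate}
\item Start with the identity rules and repeat for at most $T$ rounds.
\hspace*{\fill}{\bf (Search)}
  \begin{enumerate}
  \item For each $i$ and $t$, run experiment~\eqref{eq:exp} afresh $N$ times
  with the current rules. Let $\hat w_i^{st}$ and $\hat h_i^t$ be the sample
  means that estimate $w_i^{st}$ and $h_i^t$.
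  \item Give each current surrogate a bonus, and price each surrogate by its
  externality:
  \[
  a_i^{st}=\hat w_i^{st}+5\delta\cdot\mathbf 1[t=\B_i(s)],\qquad
  p_i^t=\max_k\hat h_i^k-\hat h_i^t .
  \]
  \item If $(\B,\bm a,\bm p)$ is envy-free, end the search. Otherwise choose one
  entry $\B_i(s)$ that does not maximize $a_i^{st}-p_i^t$ over $t$, and switch
  it to a maximizer.
  \end{enumerate}
\item Collect the reports. \hspace*{\fill}{\bf (Allocation)}

If the search found an envy-free triple, run $\M(\B,\bm a,\bm p)$. Otherwise run
$\A$ on the reports and charge nothing.
\end{enumerate}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:prelim}, for every algorithm $\A$ and every
$\epsilon\in(0,1)$, this mechanism is IR and $\epsilon v_{max}$-BIC, has
non-negative payments, and has expected welfare at least $(1-\epsilon)SW^\A$. It
runs in time polynomial in the input size and $1/\epsilon$.
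\end{theorem}

\begin{proof}
The mechanism makes at most $Tn\ell N+1$ calls to $\A$, and otherwise only
averages and compares numbers and computes the payments. This gives the running
time.

Call the search \emph{accurate} if every estimate it makes is within $\delta$ of
the quantity estimated. By Lemma~\ref{lem:sample} below, this has probability at
least $1-\delta$. A switch of $\B_i(s)$ from $t$ to $t'$ happens only if
\[
\hat w_i^{st'}+\hat h_i^{t'}>\hat w_i^{st}+\hat h_i^t+5\delta .
\]
So in an accurate search every switch has gain greater than $\delta$. By
Lemma~\ref{lem:steps} there are fewer than $T$ switches, and the search ends
with an envy-free triple.

\paragraph{Individual rationality.}
In both cases of step 2 the mechanism is IR and has non-negative payments. In
the first case this is Lemma~\ref{lem:prices}, and in the second it holds
because values are non-negative.

\paragraph{Bayesian incentive compatibility.}
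The search does not see the reports, so we may condition on its outcome. If it
is accurate, then $|a_i^{st}-w_i^{st}|\le6\delta$ for the final rules, and a lie
gains at most $24\delta$ by Lemma~\ref{lem:prices}. Otherwise a lie earns at
most $1$ and the truth at least $0$. Overall a lie gains at most
$24\delta+\delta=\epsilon$.

\paragraph{Social welfare.}
In an accurate search, $W$ starts at $SW^\A$ and every switch raises it. Welfare
is never negative, so its expectation is at least $(1-\delta)SW^\A$.
\end{proof}

Since $SW^\A\le nv_{max}$, applying the theorem with
$\epsilon/\max\{1,nv_{max}\}$ in place of $\epsilon$ gives an $\epsilon$-BIC
mechanism with welfare at least $SW^\A-\epsilon$. This is the additive statement
of~\cite{BH}.

\subsection{Estimating values by sampling.}

\begin{lemma}\label{lem:sample}
The search is accurate with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
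By Hoeffding's inequality~\cite{Hoeffding}, the mean of $N$ independent samples
in $[0,n]$ misses its expectation by more than $\delta$ with probability at most
$2e^{-2N\delta^2/n^2}\le\delta/(2Tn\ell^2)$. Each round uses fresh samples, so
this applies to each estimate conditionally on the earlier rounds. There are at
most $2Tn\ell^2$ estimates, and a union bound finishes the proof.
\end{proof}

\section{Reduction from given estimates}

We now prove the conditional form of the result, \cite[Theorem~1]{BH}. Here
$w_i^{st}$ denotes the interim values of $\A$ itself, that is, under the
identity rules.

\begin{theorem}\label{thm:given}
In the model of Section~\ref{sec:prelim}, given rational estimates
$\hat w_i^{st}$, one can construct in polynomial time an IR mechanism with
non-negative payments that calls $\A$ once and has the following guarantees.
\begin{enumerate}
\item If $\hat w_i^{st}=w_i^{st}$ for all $i,s,t$, it is BIC with welfare at
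least $SW^\A$.
\item If $|\hat w_i^{st}-w_i^{st}|\le\epsilon w_i^{st}$ for all $i,s,t$, it is
$4\epsilon v_{max}$-BIC with welfare at least $(1-2\epsilon)SW^\A$.
\item If $|\hat w_i^{st}-w_i^{st}|\le\epsilon$ for all $i,s,t$, it is
$4\epsilon$-BIC with welfare at least $SW^\A-2n\epsilon$.
\end{enumerate}
\end{theorem}

The estimates cannot be refreshed, so we follow~\cite{HL,BH,HKM} and keep the
surrogates distributed as the prior. This calls for market-clearing
prices~\cite{SS}. We obtain them as externalities again, with a quadratic
penalty playing the part of the other agents. This is the classical penalty
method for Lagrange multipliers~\cite{McShane}.

\begin{lemma}\label{lem:clear}
Given a rational distribution $f$ on $[\ell]$ and rational scores $a^{st}\ge0$,
one can find in polynomial time a matrix $\bm x\ge0$ with row and column sums
$f$, and prices with $\min_t p^t=0$, such that
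\begin{enumerate}
\item[(i)] $x^{st}>0$ only if $t$ maximizes $a^{st}-p^t$, and
\item[(ii)] $\sum_{s,t}x^{st}a^{st}\ge\sum_s f(s)a^{ss}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1,2,\dots$, let $\bm x_k$ maximize
\[
\sum_{s,t}x^{st}a^{st}-\frac k2\sum_t\Big(\sum_s x^{st}-f(t)\Big)^2
\]
over non-negative matrices with row sums $f$. The partial derivatives at
$\bm x_k$ are $a^{st}-p_k^t$, where $p_k^t=k(\sum_r x_k^{rt}-f(t))$. Moving mass
within a row cannot help, so $(\bm x_k,\bm p_k)$ satisfies (i). The diagonal
matrix with entries $f(s)$ has non-negative objective, so the penalty at
$\bm x_k$ is at most $\max_{s,t}a^{st}$. Hence a limit point $\bm x$ of the
$\bm x_k$ has column sums $f$. Some $\bm x_k$ is positive wherever $\bm x$ is,
and then $(\bm x,\bm p_k)$ satisfies (i).

With $\bm p=\bm p_k$ and $u^s=\max_t(a^{st}-p^t)$, we have solved the following
linear system in $(\bm x,\bm u,\bm p)$: the matrix $\bm x\ge0$ has row and
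column sums $f$, and
\[
u^s+p^t\ge a^{st}\ \text{ for all } s,t,\qquad
\sum_{s,t}x^{st}a^{st}=\sum_s f(s)(u^s+p^s).
\]
A feasible rational system of linear inequalities can be solved in polynomial
time~\cite{Khachiyan}. Any solution has
$\sum_{s,t}x^{st}(u^s+p^t-a^{st})=0$ with non-negative terms, which gives (i).
The inequalities with $t=s$ give (ii). Finally, subtract $\min_t p^t$ from all
prices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:given}]
Put $a_i^{st}=\max\{\hat w_i^{st},0\}$, which does not increase any error. Apply
Lemma~\ref{lem:clear} to each agent, let $\B_i(s)=t$ with probability
$x_i^{st}/f_i(s)$, and run $\M(\B,\bm a,\bm p)$. The triple is envy-free by (i).
The column sums say that each surrogate follows the prior, so the interim values
under $\B$ are still $w_i^{st}$. Lemma~\ref{lem:prices}, with $\eta=0$,
$\epsilon v_{max}$ and $\epsilon$ respectively, gives the claims about payments,
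IR and incentives.

The expected value of agent $i$ is $X_i=\sum_{s,t}x_i^{st}w_i^{st}$ in the
mechanism and $Y_i=\sum_s f_i(s)w_i^{ss}$ under $\A$. In the three cases, (ii)
gives respectively
\[
X_i\ge Y_i,\qquad (1+\epsilon)X_i\ge(1-\epsilon)Y_i,\qquad
X_i+\epsilon\ge Y_i-\epsilon .
\]
Sum over $i$ and use $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$.
\end{proof}

\section{Application in combinatorial auctions}

Using demand queries, Feige~\cite{Feige} approximates the optimal welfare of a
combinatorial auction, in expectation, within $\alpha=1/2$ for monotone
sub-additive valuations and within $\alpha=1-1/e$ for fractionally sub-additive
ones. For independent priors with polynomial-size supports,
Theorem~\ref{thm:main} turns these algorithms into IR, $\epsilon v_{max}$-BIC
mechanisms with ratio $\alpha-\epsilon$. Here $v_{max}$ is the largest value of
any type for the set of all items. Bei and Huang reach the same guarantee by
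modifying the algorithms and bounding the variance of the resulting values.
Since Theorem~\ref{thm:main} has no variance condition, the algorithms can be
used unchanged.

\end{document}
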